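# Small LP Relaxations Cannot Overfit: Tightness under Relaxed and Exact Training in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors trained with a linear programming (LP) relaxation tend to produce instances on which the relaxation is tight, even when the labels are random. Predictors trained with exact inference often do not. Outside the separable case, this contrast has had only a heuristic explanation. We prove both effects for binary pairwise models with noisy labels and trace them to one cause: a small LP cannot overfit.

For any relaxation with $N$ inequalities, we show that the hinge of a tight model generalizes to fresh label noise once the number of examples is polylogarithmic in $N$, with no bound on the weights. Exact training can memorize linearly many examples, and in that range it must therefore produce instances on which a small LP is loose. For well-specified data, including random labels, relaxed training instead yields tightness on every train and test input. For level $k$ of the Sherali–Adams hierarchy on $n$ variables and random labels, the sample size at which tightness starts to imply generalization is $\Theta(k\log(en/k))$.

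## 1 Introduction

Prediction over structured outputs is an integer program, and in practice it is often replaced by an LP relaxation. Whether the relaxation is tight depends strongly on how the model was trained. On one multi-label task, Finley and Joachims (2008) obtained integral solutions on 99.57% of the instances after relaxed training, and on 17.7% after exact training. Meshi et al. (2016) found that relaxed training gives tightness even on random labels. They showed that the relaxed objective upper bounds the integrality gap, and suggested that exact training may increase the gap. However, their bound certifies tightness only when the training loss is zero, and they proved no lower bound for exact training.

This paper proves both effects on noisy data. Consider a fully connected model with $n$ binary outputs and a bounded number of bounded features, trained on $M$ examples. Fix any LP relaxation with $N$ inequalities. It may use auxiliary variables and need not belong to a hierarchy. We show the following.

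1. **Tightness implies generalization** (Theorem 4.4). Let arbitrary clean labels be corrupted by independent flips, and let $M\gg\log^4N$. Any weight vector that fits the observed noise much better than fresh noise has a large integrality gap.
2. **Exact training is loose** (Theorem 4.6). For the same data and $\log^4N\ll M\le cn$, every near-minimizer of the exact objective is loose on almost all training instances. For polynomial-size relaxations and $M\asymp n$, the gap is $\tilde\Omega(n^{3/2})$. Relaxed training has average gap at most $n$.
3. **Relaxed training is tight** (Theorem 4.7). For well-specified data, which include random labels, $O(\log^3N)$ examples make the learned model exactly tight on every input, although its training loss is $\Omega(n)$.

For random labels the contrast is total. On the same sample, relaxed training is tight on all inputs. Exact training is loose on all inputs, and when $M\asymp n$ it remains so after linearly many levels of Sherali–Adams (Corollary 4.8).

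## 2 Related Work

The closest work is that of Meshi et al. (2016) and its journal version (Meshi et al., 2019). They show that relaxed training minimizes an upper bound on the gap, and that tightness observed at training carries over to test data. Kulesza and Pereira (2007) and Martins et al. (2009) studied algorithmic separability, under which tightness follows from zero loss. Lang et al. (2018, 2021) derive tightness or near-tightness from stability of the instance, which is an assumption on the model after training. To our knowledge, neither exact tightness from non-separable data nor a general lower bound on the gap after exact training was previously known.

Our proofs use methods from the theory of extended formulations (Yannakakis, 1991; Chan et al., 2016). Average-case lower bounds in that theory concern prescribed random instances, such as random constraint satisfaction problems (Brown-Cohen and Raghavendra, 2020) or Gaussian objectives (Fawzi, 2018). Here a learner chooses the instance after seeing the data, so the bound must hold for all weights at once. Lemma 4.1 is an adaptation of Fawzi's proof of his Theorem 2, which draws on Klartag and Regev (2011), and the exponent in $\log^3N$ comes from that argument. Our contribution is the link to learning and the theorems that follow from it.

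Several other ingredients are classical. We construct Sherali–Adams solutions by local hyperplane rounding (Charikar et al., 2009) with the sine correction of Krivine (1979). Our memorizing model combines the projection rule for Hopfield networks (Personnaz et al., 1985) with a counting argument in the style of Odlyzko (1988). We certify optimality by moment matching in the dual of the structured SVM (Taskar et al., 2003). Related arguments describe degenerate binary SVMs (Rifkin et al., 1999) and the population max-margin risk (Nowak-Vila et al., 2022).

Finally, Chandrasekaran and Jordan (2013) showed that weaker relaxations of a parameter set need more data. We relax the inference problem instead, and find the opposite tradeoff.

## 3 Background

**Model.** We use the multi-label model of Finley and Joachims (2008). For $x\in\mathbb R^d$ and $y\in\{\pm1\}^n$, the weights $w=(W,J)$ give the score
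$$f_w(x,y)=y^\top Wx+Q(y),\qquad Q(y)=\sum_{i<j}J_{ij}y_iy_j=\tfrac12y^\top Jy,$$
where $J$ is symmetric with zero diagonal. We use the same formulas for real vectors.

Let $\mu(v)=((v_i)_i,(v_iv_j)_{i<j})$ and $\theta_x=(Wx,J)$, so that $f_w(x,v)=\theta_x^\top\mu(v)$. The marginal polytope $\mathcal M$ is the convex hull of the points $\mu(y)$. For $v\in[-1,1]^n$, the point $\mu(v)$ is the moment vector of a product distribution, so it lies in $\mathcal M$.

An *array* is a vector indexed by pairs $i<j$, which we identify with a symmetric matrix. We write $\langle B,E\rangle=\sum_{i<j}B_{ij}E_{ij}$ and $\|B\|^2=\langle B,B\rangle$.

**Relaxations.** A *relaxation of size $N$* is a set $\mathcal P$ with $\mathcal M\subseteq\mathcal P\subseteq[-1,1]^{n+\binom n2}$ that is the projection of a polyhedron described by $N$ inequalities and any number of equations. We take $N\ge n$. The relaxation may depend on the inputs and the clean labels, but not on the label noise. Let
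$$\mathrm{OPT}(x)=\max_{\mu\in\mathcal M}\theta_x^\top\mu,\qquad \mathrm{LP}(x)=\max_{\mu\in\mathcal P}\theta_x^\top\mu .$$
The relaxation is *tight* at $x$ if the integrality gap $\mathrm{LP}(x)-\mathrm{OPT}(x)$ is zero, and *loose* otherwise.

For $2\le k\le n$, the Sherali–Adams relaxation $\mathcal S_k$ consists of the moments of consistent families of distributions on all sets of at most $k$ variables. Thus $\mathcal S_2$ is the local polytope and $\mathcal S_n=\mathcal M$.

**Training.** Given examples $(x^m,y^m)_{m=1}^M$, write $\theta_m=\theta_{x^m}$. With the Hamming loss $\Delta(\mu,y)=\frac12\sum_i(1-y_i\mu_i)$, the structured SVM objective is
$$\mathcal L_{\mathcal P}(w)=\frac1M\sum_m\max_{\mu\in\mathcal P}\big[\theta_m^\top(\mu-\mu(y^m))+\Delta(\mu,y^m)\big].\tag{1}$$
Exact training is the case $\mathcal P=\mathcal M$. We discuss regularization in Section 4.5.

**Data.** Throughout, $n,M\ge2$ and the following two conditions hold.

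- The inputs are fixed and standardized: $x^m_1=1$, $\frac1M\sum_mx^mx^{m\top}=I$, and $\|x^m\|\le R$. In particular, $1\le d\le\min(R^2,M)$. A *test input* is any $x$ with $x_1=1$ and $\|x\|\le R$.
- The labels $y_i^m$ are independent, with means $b_i^m$ satisfying $|b_i^m|\le1-2\eta$ for a constant $\eta>0$.

The first condition is a normalization, since (1) is invariant under linear changes of features. The second covers any distribution of inputs and clean labels, followed by independent flips with rates in $[\eta,1-\eta]$: condition on the inputs and the clean labels. We say that the labels are *random* if $b^m$ does not depend on $m$.

**Conventions.** The positive constants $c,C$ depend only on $\eta$ and may change from line to line. "With high probability" means with probability at least $1-1/n$. We put $\ell=\log(nM)$ and measure the complexity of a relaxation by
$$\kappa=\log^3(NM),\qquad\text{or, if }\mathcal P=\mathcal S_k,\text{ by}\quad\kappa=k\log(en/k)+\log M .$$

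## 4 Analysis

Section 4.1 shows that a small relaxation contains a large polytope with few facets around every product distribution. Section 4.2 uses this fact to show that tight models cannot overfit. Sections 4.3 and 4.4 treat exact and relaxed training, and Section 4.5 compares them.

### 4.1 The Interior of a Small Relaxation

For a function $g$ on $\{\pm1\}^D$ with the uniform measure, let $\hat g$ be the array $\hat g_{ij}=\mathbb E[g(\zeta)\zeta_i\zeta_j]$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *Let $D\ge2$, let $\Omega\subseteq\{\pm1\}^D$ have measure at least $1-(200D)^{-4}$, and let $q_1,\dots,q_N$ be nonnegative functions on $\Omega$. There is a set $\mathcal B$ of at most $N+D^2$ arrays of norm at most 1 with the following property. If a polynomial $g$ of degree at most two agrees on $\Omega$ with a nonnegative combination of the $q_j$, then for every array $E$,*
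$$|\langle\hat g,E\rangle|\le C\log(ND)\;\mathbb E[g]\;\max_{B\in\mathcal B}|\langle B,E\rangle| .$$

**Proposition 4.2.** *For every relaxation $\mathcal P$ there are $L\ge1$ and $t\ge\ell$ with $L^2t\le C\kappa$ such that the following holds. For each $b\in[-1,1]^n$ there is a set $\mathcal B_b$ of at most $e^t$ arrays of norm at most 1 such that*
$$\mu(b)+(0,E)\in\mathcal P$$
*whenever $E$ is supported on pairs inside $A=\{i:|b_i|\le1-\eta\}$ and $\max_{B\in\mathcal B_b}|\langle B,E\rangle|\le1/L$.*

*Proof.* First let $\mathcal P$ have size $N$. For each $y$, fix a lift of $\mu(y)$ and let $q_j(y)\ge0$ be its slack in the $j$th inequality. Extend $q_j$ multilinearly to $[-1,1]^n$, where it remains nonnegative. By LP duality, for every $\theta=(h,J)$ there are $\lambda_j\ge0$ with
$$\max_{\mu\in\mathcal P}\theta^\top\mu-\theta^\top\mu(v)=\sum_j\lambda_jq_j(v)\qquad\text{for all }v\in[-1,1]^n.\tag{2}$$
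Indeed, duality gives this at the vertices of the cube, and both sides are multilinear.

Substitute $v_i=b_i+\eta\zeta_i$ for $i\in A$, and $v_i=b_i$ otherwise. The left side becomes a quadratic in $\zeta$. Its mean is $\max_{\mathcal P}\theta^\top\mu-\theta^\top\mu(b)$, and its coefficients on pairs inside $A$ are $-\eta^2J_{ij}$. Take $\mathcal B_b$ from Lemma 4.1, $L=C\log(Nn)$ and $t=\log(N+n^2)+\ell$. For $E$ as in the statement, the lemma gives
$$\theta^\top\mu(b)+\langle J,E\rangle\le\max_{\mu\in\mathcal P}\theta^\top\mu .$$
This holds for all $\theta$, so $\mu(b)+(0,E)\in\mathcal P$.

Now let $\mathcal P=\mathcal S_k$. On each set of $k$ coordinates take a $\frac14$-net of the unit sphere with at most $9^k$ points. Let $\mathcal B_b$ consist of the arrays $(a_ia_j)_{i<j}$ for all net points $a$. Put $L=8/\eta^2$ and $t=k\log(9en/k)+\ell$.

The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence every $k\times k$ principal submatrix of the zero-diagonal matrix $E'=E/\eta^2$ has operator norm at most $\frac12$. The operator norm is submultiplicative under entrywise products. So the corresponding submatrices of the entrywise sine $\sin(\frac\pi2E')$ have norm at most $\sinh(\pi/4)<1$.

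It follows that $I+\sin(\frac\pi2E')$ defines consistent centered Gaussian distributions on all sets of $k$ coordinates. Their signs $\zeta_i$ have mean zero and, by the arcsine law, correlations $E'_{ij}$. Given $\zeta$, draw the $y_i$ independently with the means $v_i$ used above. The resulting local distributions are consistent and have moments $\mu(b)+(0,E)$. ∎

To apply the proposition to empirical correlations we use a form of the Hanson–Wright inequality, also proved in Appendix A. Call a random vector $Z$ *$K$-subgaussian* if $\mathbb Ee^{a^\top Z}\le e^{K^2\|a\|^2/2}$ for all $a$. By Hoeffding's lemma, a vector of distinct centered labels $y_i^m-b_i^m$ is 1-subgaussian.

**Lemma 4.3.** *Let $Z_1,\dots,Z_n$ be independent $K$-subgaussian vectors, let $\Pi$ be an orthogonal projection of rank $r$, and let $\|B\|\le1$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*
$$\Big|\sum_{i<j}B_{ij}Z_i^\top\Pi Z_j\Big|\le CK^2(\sqrt{r\tau}+\tau).$$

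### 4.2 Tightness Implies Generalization

For a weight vector $w$ and an example $m$, define three nonnegative quantities:
$$H_m=\mathrm{OPT}(x^m)-f_w(x^m,y^m),\quad F_m=\mathrm{OPT}(x^m)-f_w(x^m,b^m),\quad G_m=\mathrm{LP}(x^m)-\mathrm{OPT}(x^m).$$
In the terminology of Meshi et al. (2016), $H_m$ is the exact-hinge, $G_m$ is the integrality gap, and $H_m+G_m$ is the relaxed-hinge. The quantity $F_m$ is the expected exact-hinge on a fresh copy of $y^m$. Bars denote averages over $m$, so $\bar F-\bar H$ measures how much $w$ has fitted the noise.

Let
$$\varepsilon=CR\sqrt{\frac{\ell\,\log^3(NM)}M},\qquad\text{or, if $b^m$ is a linear function of $x^m$,}\quad\varepsilon=C\sqrt{\frac{R^2\ell+\kappa}M}.\tag{3}$$

**Theorem 4.4.** *Suppose $\varepsilon\le1$. With high probability, for all $w$ and all $m$,*
$$|\bar F-\bar H|\le\varepsilon\,(\bar F+F_m+G_m).\tag{4}$$
*More generally, for any fixed $b$ with $\|b\|_\infty\le1-2\eta$, with high probability, for all $w$ and all $x\in\mathbb R^d$,*
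$$|\bar F-\bar H|\le\varepsilon\,\big(\bar F+\mathrm{LP}(x)-f_w(x,b)\big).\tag{5}$$

Suppose the relaxation is tight on a fraction $\alpha$ of the training instances. One of these has $F_m\le\bar F/\alpha$, so (4) gives $\bar H=(1\pm2\varepsilon/\alpha)\bar F$. Averaging (4) over $m$ shows that the relaxed-hinge of *every* model is within a factor $1\pm2\varepsilon$ of its value on fresh labels. The model has more than $\binom n2$ unconstrained weights, yet $n$ enters (3) only through logarithms and $\kappa$.

*Proof.* We prove (5) with failure probability at most $(nM)^{-5}$. Then (4) follows by a union bound over $b=b^m$. Write $\Gamma=\mathrm{LP}(x)-f_w(x,b)\ge0$.

Let $u^m=y^m-b^m$ and $h^m=Wx^m+Jb^m$. We have $f_w(x^m,b^m+v)-f_w(x^m,b^m)=h^m\cdot v+Q(v)$. Since product distributions are feasible,
$$h^m\cdot v+Q(v)\le F_m\qquad\text{whenever }\|v\|_\infty\le2\eta.\tag{6}$$

Let $X$, $\bar Y$ and $U$ be the matrices with rows $x^m$, $b^m$ and $u^m$. Let $\Pi=XX^\top/M$. This is an orthogonal projection of rank $d$ with $\Pi_{mm}\le R^2/M$. Denote the rows of $\Pi U$ by $a^m$ and the rows of $(I-\Pi)\bar Y$ by $r^m$.

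The matrix with rows $h^m$ is $XW^\top+\bar YJ$. Applying $I-\Pi$ to it gives the matrix with rows $Jr^m$. Consequently
$$\bar F-\bar H=\frac1M\sum_mQ(u^m)+\frac1M\sum_mh^m\cdot a^m+\frac1M\sum_mu^{m\top}Jr^m,\tag{7}$$
and
$$\sum_mh^m\cdot r^m=2\sum_mQ(r^m).\tag{8}$$
We bound the three terms of (7) in turn. None of the events used below depends on $w$ or $x$.

*First term.* By Proposition 4.2 and scaling, every array $E$ satisfies
$$|\langle J,E\rangle|\le L\,\Gamma\max_{B\in\mathcal B_b}|\langle B,E\rangle|.$$
Take $E=U^\top U/M$ and $E=U^\top\Pi U/M$. Apply Lemma 4.3 to the columns of $U$ with $\tau=Ct$, and take a union bound over $\mathcal B_b$. Since $\varepsilon\le1$ implies $t\le M$, we obtain
$$\Big|\frac1M\sum_mQ(u^m)\Big|\le C\sqrt{\frac\kappa M}\,\Gamma,\qquad\Big|\frac1M\sum_mQ(a^m)\Big|\le C\sqrt{\frac\kappa M}\sqrt{\frac{d+t}M}\,\Gamma.\tag{9}$$

*Second term.* Let $\varepsilon_1=C_1\sqrt{(R^2\ell+\kappa)/M}$. Each $a_i^m$ is $\sqrt{\Pi_{mm}}$-subgaussian. So for a large constant $C_1$ we have $\|a^m\|_\infty\le\eta\varepsilon_1$ for all $m$, with the required probability. Taking $v=\pm a^m/\varepsilon_1$ in (6) gives
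$$|h^m\cdot a^m|\le\varepsilon_1F_m-Q(a^m)/\varepsilon_1 .$$
By (9), the second term of (7) is at most $\varepsilon_1\bar F+C\sqrt{\kappa/M}\,\Gamma$ in absolute value. If $b^m$ is linear in $x^m$, then every $r^m$ is zero and the proof is complete.

*Third term.* The columns of $\bar Y$ have norm at most $\sqrt M$. Therefore $\sum_m(r_i^m)^2\le M$ and $|r_i^m|\le1+R\le2R$. Put $\bar Q=\frac1M\sum_mQ(r^m)$ and $\beta=\eta/R$. Take $v=-\beta r^m$ in (6), average, and use (8). This gives $-(2\beta-\beta^2)\bar Q\le\bar F$, and hence
$$-\bar Q\le R\bar F/\eta.\tag{10}$$

Let $\gamma^2=c/(R\ell)$. For $(\zeta,\xi)\in\{\pm1\}^{n+M}$ define
$$v(\zeta,\xi)=b+\eta\zeta+\frac\gamma{\sqrt M}\sum_m\xi_mr^m,\qquad g(\zeta,\xi)=\mathrm{LP}(x)-f_w(x,v(\zeta,\xi)).$$
Let $\Omega$ be the set on which $v\in[-1,1]^n$. By Hoeffding's inequality its complement has measure at most $2ne^{-\eta^2/(2\gamma^2)}$, which is below $(200(n+M))^{-4}$ for small $c$.

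By (2), $g$ agrees on $\Omega$ with a nonnegative combination of the functions $q_j\circ v$. These functions do not depend on $w$, $x$ or the noise. By (10), $\mathbb Eg=\Gamma-\gamma^2\bar Q\le\Gamma+\bar F$. The coefficient of $\zeta_i\xi_m$ in $g$ is $-\eta\gamma(Jr^m)_i/\sqrt M$.

Apply Lemma 4.1 to the array $E$ that equals $u_i^m$ on the pair $(\zeta_i,\xi_m)$ and is zero elsewhere. Each $\langle B,E\rangle$ is 1-subgaussian, so $\max_B|\langle B,E\rangle|\le C\sqrt{\log(NM)}$ with the required probability. We conclude that
$$\Big|\frac1M\sum_mu^{m\top}Jr^m\Big|\le\frac{C\log^{3/2}(NM)}{\gamma\sqrt M}\,(\Gamma+\bar F).$$
Adding the three bounds proves (5). ∎

### 4.3 Looseness under Exact Training

Exact inference imposes no such limit on overfitting, and neither do high levels of the hierarchy. The next proposition is proved in Appendix B.

**Proposition 4.5.** *Suppose the inputs are distinct and $CM\le k\le n$. With probability at least $1-e^{-M}$, some $w$ has $\mathcal L_{\mathcal S_k}(w)=0$.*

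Combining it with Theorem 4.4 gives a lower bound on the gap. Exact training is the case $k=n$.

**Theorem 4.6.** *Suppose the inputs are distinct and $CM\le k\le n$. Let $\mathcal P$ be any relaxation for which $\varepsilon\le\frac14$. With high probability, every $w$ with*
$$\mathcal L_{\mathcal S_k}(w)\le\min\mathcal L_{\mathcal S_k}+\eta n/4$$
*has the following properties.*

*(a) The integrality gap of $\mathcal P$ is at least $\eta n/(6\varepsilon)$ on all but a fraction $4\varepsilon$ of the training instances.*

*(b) If the labels are random and $\varepsilon\le cR^{-3}$, the same bound holds at every training and test input.*

*Proof.* The assumption on $\varepsilon$ gives $M\ge C\ell$, so Proposition 4.5 holds with the required probability. Thus $\bar H\le\mathcal L_{\mathcal S_k}(w)\le\eta n/4$.

Substitute $\mu=\mu(b^m)$ in (1) and note that $\Delta(\mu(b^m),y^m)\ge\eta n$. This gives $\mathcal L_{\mathcal S_k}(w)\ge\eta n-(\bar F-\bar H)$. Hence
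$$\bar F-\bar H\ge\tfrac34\eta n\ge3\bar H,$$
so $\bar F\ge\frac34\eta n$ and $\bar F-\bar H\ge\frac34\bar F$. By (4), every $m$ satisfies $F_m+G_m\ge\bar F/(2\varepsilon)$. By Markov's inequality, $F_m\le\bar F/(4\varepsilon)$ for all but a fraction $4\varepsilon$ of the examples. For these, $G_m\ge\bar F/(4\varepsilon)\ge\eta n/(6\varepsilon)$, which proves (a).

For (b), let $b$ be the common mean. In the same way, (5) gives $\mathrm{LP}(x)-f_w(x,b)\ge\bar F/(2\varepsilon)$ for all $x$. It therefore suffices to show that every test input satisfies
$$\mathrm{OPT}(x)-f_w(x,b)\le CR^3\bar F.\tag{11}$$

Put $\alpha_m=x^\top x^m/M$. Then $\sum_m\alpha_mx^m=x$, and in particular $\sum_m\alpha_m=1$. Also $|\alpha_m|\le R^2/M$ and $\|\alpha\|_1\le\sqrt M\|\alpha\|_2\le R$.

Fix $y\in\{\pm1\}^n$ and let $v=y-b$. For $0<s\le\eta$, applying (6) to $\pm sv$ gives $|h^m\cdot v|\le F_m/s-sQ(v)$. The choice $s=\eta$ shows that $Q(v)\le\bar F/\eta^2$. The choice $s=\eta/R$ then gives
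$$\begin{aligned}f_w(x,y)-f_w(x,b)&=\sum_m\alpha_mh^m\cdot v+Q(v)\\&\le\frac{R^3}\eta\bar F+(1-s\|\alpha\|_1)Q(v)\le\Big(\frac{R^3}\eta+\frac1{\eta^2}\Big)\bar F .\end{aligned}$$
This proves (11). ∎

For comparison, a minimizer of $\mathcal L_{\mathcal P}$ always has $\bar G\le\mathcal L_{\mathcal P}(w)\le\mathcal L_{\mathcal P}(0)=n$, where the first inequality is the bound of Meshi et al. (2016). So, whatever the clean labels are, the average gap after exact training is larger by a factor $\Omega(1/\varepsilon)$ as $\varepsilon\to0$.

### 4.4 Tightness under Relaxed Training

Meshi et al. (2016) give an example in which relaxed training is loose, so a positive result needs an assumption on the data. Let $\sigma^m=\operatorname{sign}(b^m)$ be the Bayes prediction for the Hamming loss.

**Definition.** The data are *well specified* if $|b_i^m|\ge2\eta$ for all $i,m$, the mean $b^m$ is a linear function of $x^m$, and $\sigma^m=W^*x^m$ for some matrix $W^*$.

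Random labels with frequencies bounded away from $0$, $\frac12$ and $1$ are well specified. More generally, such frequencies may depend arbitrarily on a discrete input type whose indicators are in the span of the features. Any further features may be present.

**Theorem 4.7.** *Let the data be well specified, let $\mathcal P$ be any relaxation, and let $M\ge C(R^2\ell+\kappa)$. With high probability, the unique minimizer of $\mathcal L_{\mathcal P}$ is $w^\circ=(W^*/2,\,0)$. In particular, the learned model is tight at every input and predicts $\sigma^m$ at $x^m$.*

The optimal loss is twice the average number of flipped labels, which is $\Omega(n)$. Tightness therefore does not follow from the loss being small. The relaxation alone sets all $\binom n2$ unregularized pairwise weights exactly to zero.

*Proof.* Let $A_m=\{i:y_i^m=\sigma_i^m\}$. At $w^\circ$, the function maximized in the $m$th term of (1) is a constant plus $\sum_{i\notin A_m}\sigma_i^m\mu_i$. Its maximizers form the face
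$$\mathcal F_m=\{\mu\in\mathcal P:\mu_i=\sigma_i^m\text{ for all }i\notin A_m\}.$$
We will construct points $\nu^m\in\mathcal F_m$ that match the empirical moments. That is, for all weights $w'$ with score vectors $\theta'_m$,
$$\sum_m\theta_m'^\top\big(\nu^m-\mu(y^m)\big)=0.\tag{12}$$
The difficulty is that the faces depend on the same noise as the moments. We handle this by letting each part of the sample correct the moments of another part.

*Step 1: splitting the sample.* We use the matrix Chernoff bound (Tropp, 2012). If a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R^2$, has expectation $\succeq aI$, then the sum is $\succeq\frac a2I$ except with probability $de^{-a/(8R^2)}$.

Applied to a random partition, it shows that the examples can be divided into four parts $T$, each with $\sum_{m\in T}x^mx^{m\top}\succeq\frac M8I$. Fix such a partition, independently of the labels. Since $x_1^m=1$, each part has at least $M/8$ examples. Group the parts into two pairs, and call the union of a pair a *half*.

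The events $i\in A_m$ are independent and have probability at least $\frac12$. By the matrix and scalar Chernoff bounds, the following hold with the required probability for all $i\ne j$, all parts $T$ and both halves $\mathcal I$:
$$\Sigma_{i,T}:=\sum_{m\in T:\,i\in A_m}x^mx^{m\top}\succeq\frac M{32}I,\qquad n_{ij}^{\mathcal I}:=|\{m\in\mathcal I:i,j\in A_m\}|\ge\frac M{32}.\tag{13}$$

*Step 2: singleton moments.* Let $u^m=y^m-b^m$. Let $p_i^m=(1-|b_i^m|)/2$ be the flip rate, and put $\rho_i^m=p_i^m/(1-p_i^m)\in[\eta,1-2\eta]$. Direct calculation gives
$$b_i^m-\rho_i^mu_i^m=\begin{cases}\sigma_i^m,&i\notin A_m,\\ \sigma_i^m(1-2\rho_i^m),&i\in A_m.\end{cases}\tag{14}$$
For $m$ in a part $T$ that is paired with $T'$, define
$$a_i^m=x^{m\top}\Sigma_{i,T}^{-1}\sum_{l\in T'}(1+\rho_i^l)u_i^lx^l$$
if $i\in A_m$ and $\Sigma_{i,T}\succeq\frac M{32}I$. Otherwise let $a_i^m=0$. Set $v_i^m=b_i^m-\rho_i^mu_i^m+a_i^m$. Then $v_i^m-y_i^m=a_i^m-(1+\rho_i^m)u_i^m$, so under (13) each half satisfies
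$$\sum_{m\in\mathcal I}(v^m-y^m)x^{m\top}=0.\tag{15}$$

Condition on the labels in $T$. The vector $(a_i^m)_{m\in T}$ is then a fixed linear image of $(u_i^l)_{l\in T'}$. The matrix of this map has operator norm at most 64 and rows of norm at most $64R/\sqrt M$. This has two consequences.

First, with the required probability all $|a_i^m|\le CR\sqrt{\ell/M}\le\eta$. By (14),
$$v_i^m=\sigma_i^m\ \text{ for }i\notin A_m,\qquad|v_i^m|\le1-\eta\ \text{ for }i\in A_m.\tag{16}$$

Second, for a half $\mathcal I$, the vector $Z_i=(v_i^m-b_i^m)_{m\in\mathcal I}$ is the sum of one 1-subgaussian vector and two 64-subgaussian vectors. By Hölder's inequality it is 129-subgaussian. This holds unconditionally. Moreover, $Z_i$ depends only on the $i$th labels of the examples in $\mathcal I$, so $Z_1,\dots,Z_n$ are independent.

*Step 3: pairwise moments.* Fix a half $\mathcal I$, and let $\mathcal I'$ be the other half. Put $U_i=(u_i^m)_{m\in\mathcal I}$ and
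$$\Lambda_{ij}=U_i^\top U_j-Z_i^\top Z_j .$$
Since $b_i^m$ is linear in $x^m$, equation (15) implies $\sum_{m\in\mathcal I}b_i^m(v_j^m-y_j^m)=0$. The cross terms therefore cancel when we expand around $b^m$, and
$$\sum_{m\in\mathcal I}(y_i^my_j^m-v_i^mv_j^m)=\Lambda_{ij}.\tag{17}$$

We distribute this discrepancy over the other half. For $m\in\mathcal I'$, let $E_{ij}^m=\Lambda_{ij}/n_{ij}^{\mathcal I'}$ if $i,j\in A_m$, and $E_{ij}^m=0$ otherwise.

Condition on labels in $\mathcal I'$ for which (13) and (16) hold on that half. This fixes the sets $\mathcal B_{v^m}$ of Proposition 4.2 for $m\in\mathcal I'$, and leaves the law of $\Lambda$ unchanged. For $B\in\mathcal B_{v^m}$ we have $\langle B,E^m\rangle=\langle B',\Lambda\rangle$, where $B'$ is a fixed array of norm at most $32/M$. Apply Lemma 4.3 with $\tau=Ct$ to the $U_i$ and to the $Z_i$, and take a union bound. With the required probability,
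$$\max_{m\in\mathcal I'}\ \max_{B\in\mathcal B_{v^m}}|\langle B,E^m\rangle|\le C\sqrt{t/M}\le\frac1{2L},\tag{18}$$
where the last step uses $M\ge C\kappa$.

Do the same with the halves exchanged, and set $\nu^m=\mu(v^m)+(0,E^m)$. By (16), (18) and Proposition 4.2, $\nu^m\in\mathcal F_m$. Equations (15) and (17) give (12).

*Step 4: uniqueness.* Let $w'=(W',J')\ne0$. Restricting each maximum in (1) to $\mathcal F_m$ and using (12),
$$\mathcal L_{\mathcal P}(w^\circ+w')-\mathcal L_{\mathcal P}(w^\circ)\ge\frac1M\sum_m\max_{\mu\in\mathcal F_m}\theta_m'^\top(\mu-\nu^m).$$
Every term on the right is nonnegative, and we show that one is positive.

If $J'_{ij}\ne0$, use (13) to choose $m$ with $i,j\in A_m$. By (18), changing $E_{ij}^m$ by $\pm1/(2L)$ keeps the point in $\mathcal F_m$, so the $m$th term is positive.

If $J'=0$, some row $i$ of $W'$ is nonzero. By (13) there is an $m$ with $i\in A_m$ and $(W'x^m)_i\ne0$. Both points $\mu(v^m\pm\eta e_i)$ lie in $\mathcal F_m$, so again the $m$th term is positive.

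Finally, the model $w^\circ$ has $\mathrm{LP}(x)=\frac12\|W^*x\|_1=\mathrm{OPT}(x)$ at every $x$. ∎

### 4.5 The Sherali–Adams Hierarchy

Theorems 4.6(b) and 4.7 apply to the same sample. Together they describe the random-label experiment along the hierarchy. In the next statement the constants may also depend on $R$.

**Corollary 4.8.** *Let the inputs be distinct, let the labels be random with $2\eta\le|b_i|\le1-2\eta$, and let $C\log n\le M\le cn$. Train with $\mathcal S_k$. With high probability:*

*(a) If $k\log(en/k)\le cM$, the local polytope is tight at every training and test input.*

*(b) If $k\ge CM$, and in particular for exact training, every minimizer is loose at every training and test input for all levels $j\ge2$ with $j\log(en/j)\le cM$.*

*Proof.* Here $\ell\le2\log n$, and level $j$ has $\kappa\le2j\log(en/j)$. Part (a) is Theorem 4.7. For (b), apply Theorem 4.6(b) to the largest such $j$. Lower levels have gaps at least as large. ∎

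The training level at which tightness is lost is thus determined up to a factor $O(\log(en/M))$, and up to a constant when $M\asymp n$. For Theorem 4.4, the order $k\log(en/k)$ is optimal at every level, as we show in Appendix B.

**Proposition 4.9.** *Let the labels be random and $M\le ck\log(en/k)$. With probability at least $0.9$, there is a $w$ for which $\mathcal S_k$ is tight at every input, $\bar F>0$, and $\bar H\le\bar F/2$.*

**Regularization.** Theorems 4.6 and 4.7 persist when $\lambda\|w\|^2$ is added to (1), for all sufficiently small $\lambda>0$, where the threshold may depend on the sample. The first covers all near-minimizers. In the second, a piecewise linear convex function grows at least linearly away from a unique minimizer, so a small smooth penalty does not move it.

**Semidefinite relaxations.** Theorem 4.4 fails for the basic semidefinite relaxation, despite its polynomial size. For $M<n$, take as score minus the squared distance from $y$ to the span of $y^1,\dots,y^M$. This form is negative semidefinite and vanishes at the training labels, so the semidefinite relaxation is tight and $\bar H=0$. But each label has variance at least $2\eta$, so $\bar F\ge2\eta(n-M)$.

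## 5 Conclusion

We have shown that the size of an LP relaxation limits how much label noise a tight model can fit. This gives a common explanation for two observations of Meshi et al. (2016). Exact training is loose when it memorizes noise, because a small LP cannot certify the memorized labels. Relaxed training is tight on random labels because, under a small LP, fitting their chance correlations only increases the objective.

The results have limits. The lower bound for exact training concerns $M\le cn$ and weak regularization, so it does not explain looseness on data sets with few labels and many examples. The exact tightness theorem concerns well-specified data, where the correct model needs no pairwise terms. It remains open to find natural conditions for exact tightness on noisy data when such terms are needed. It would also be interesting to determine whether $\log^3N$ can be replaced by $\log N$ for all relaxations, as it can for the Sherali–Adams hierarchy.

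## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 4.1

We use Bonami's inequality: a polynomial $h$ of degree at most two on the cube satisfies $\|h\|_p\le(p-1)\|h\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). Together with Hölder's inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, it gives $\|g\|_4\le3\|g\|_2\le27\|g\|_1$.

Extend each $q_j$ by zero outside $\Omega$. Discard those that vanish identically and scale the others to have mean 1. Let $\delta=(200D)^{-4}$ and $K=N/\delta$. Let $\Omega'$ be the subset of $\Omega$ on which all $q_j\le K$. By Markov's inequality its complement has measure at most $2\delta$. With $\phi_j=q_j1_{\Omega'}$ and $g_0=g\,(1-1_{\Omega'})$, we have
$$g=g_0+\sum_j\lambda_j\phi_j,\qquad\lambda_j\ge0,\qquad\|g_0\|_2\le(2\delta)^{1/4}\|g\|_4\le\frac{\|g\|_1}{4D}.$$
Since $g\ge0$ on $\Omega'$, we get $\|g\|_1\le\mathbb Eg+2\|g_0\|_1$, and hence $\|g\|_1\le2\mathbb Eg$. Therefore $\sum_j\lambda_j=\mathbb E[g1_\Omega]\le2\mathbb Eg$ and $\|\hat g_0\|\le\mathbb Eg/(2D)$.

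Next let $p=\log K\ge2$, and let $h$ be the degree-two part of $\phi_j$. Since $0\le\phi_j\le K$ and $\mathbb E\phi_j\le1$,
$$\|h\|_2^2=\mathbb E[\phi_jh]\le\|\phi_j\|_{p/(p-1)}\|h\|_p\le K^{1/p}\,p\,\|h\|_2 .$$
So $\|\hat\phi_j\|\le e\log K$.

Let $\mathcal B$ consist of the arrays $\hat\phi_j/(e\log K)$ and the coordinate arrays. The latter ensure that $\|E\|\le D\max_{B}|\langle B,E\rangle|$. Hence
$$|\langle\hat g,E\rangle|\le\big(\tfrac12+2e\log K\big)\,\mathbb E[g]\,\max_{B\in\mathcal B}|\langle B,E\rangle| .\qquad∎$$

### A.2 Proof of Lemma 4.3

This is the standard decoupling argument (Vershynin, 2018, Chapter 6). Let $S$ be the sum in the lemma. For a set $A$ of indices, let $S_A=\sum_{i\in A,\,j\notin A}B_{ij}Z_i^\top\Pi Z_j$. Then $S=2\mathbb E_AS_A$ for uniformly random $A$, so Jensen's inequality gives $\mathbb Ee^{\lambda S}\le\max_A\mathbb Ee^{2\lambda S_A}$.

Now $S_A$ is a bilinear form in two independent $K$-subgaussian vectors. Its matrix is $B_{A,A^c}\otimes\Pi$, whose singular values $s_j$ satisfy $s_j\le1$ and $\sum_js_j^2\le r$. Replacing each vector in turn by $K$ times a standard Gaussian vector can only increase the moment generating function. For $|\lambda|\le1/(4K^2)$ this gives
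$$\mathbb Ee^{2\lambda S_A}\le\prod_j(1-4\lambda^2K^4s_j^2)^{-1/2}\le e^{4\lambda^2K^4r}.$$
Markov's inequality with $|\lambda|=\min(1,\sqrt{\tau/r})/(4K^2)$ completes the proof. ∎

## Appendix B: Models That Fit the Noise

### B.1 Proof of Proposition 4.5

Let $A$ be the set of the first $n_0=\lceil C_0M\rceil$ coordinates, where $k\ge n_0+1$. For $i\in A$ let $Y_i=(y_i^m)_m\in\{\pm1\}^M$. We claim that, except with probability $e^{-M}$:

- (i) the vectors $Y_i$ span $\mathbb R^M$;
- (ii) if $a^\top Y_i\in\{\pm1\}$ for all $i\in A$, then $a=\pm e_m$ for some $m$.

Each label takes either value with probability at least $\eta$. So a fixed $a\ne0$ has $a^\top Y_i=0$ with probability at most $1-\eta$. If (i) fails, some $M-1$ of the vectors span all the others. A normal vector chosen from these $M-1$ is then orthogonal to all the rest. This has probability at most $\binom{n_0}{M-1}(1-\eta)^{n_0-M+1}$.

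Suppose $a$ has two nonzero entries. Given the other entries of $Y_i$, the four remaining sign patterns give at least three values of $a^\top Y_i$. Thus $a^\top Y_i\in\{\pm1\}$ with probability at most $1-\eta^2$. Under (i), a vector violating (ii) is determined by $M$ of the $Y_i$ and $M$ signs. So such a vector exists with probability at most $\binom{n_0}M2^M(1-\eta^2)^{n_0-M}$. For large $C_0$ the two bounds sum to at most $e^{-M}$, which proves the claim.

By (i), the restrictions $y_A^m$ are linearly independent. Hence there is a linear map $P:\mathbb R^A\to\operatorname{span}\{y^m\}$ with $Py_A^m=y^m$. By (ii), the quadratic $\|y-Py_A\|^2$ vanishes on the cube exactly at the points $\pm y^m$. Each of its pairwise terms involves a variable in $A$.

Linear independence also gives a matrix $W_0$ with
$$y^{l\top}W_0x=2x^{l\top}x+(4R^2-\|x^l\|^2)\,x_1\qquad\text{for all }l\text{ and }x.$$
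At $x=x^m$ this equals $4R^2+\|x^m\|^2-\|x^m-x^l\|^2$, which is positive and is maximized only by $l=m$. So for large $K$, the score
$$y^\top W_0x^m-K\|y-Py_A\|^2$$
has the unique maximizer $y^m$ on the cube, for every $m$. Up to an additive constant, this score belongs to our model. Scale it until every margin is at least $n$. Its exact training objective is then zero.

Finally, $\mathcal S_k$ is exact for any score whose edges all meet $A$, including the loss-augmented scores. Given a point of $\mathcal S_k$, sample $y_A$ from its local distribution, and then sample each other $y_i$ conditionally on $y_A$ from the local distribution on $A\cup\{i\}$. This reproduces every moment on which the score depends. Hence $\mathcal L_{\mathcal S_k}(w)=0$. ∎

### B.2 Proof of Proposition 4.9

We use the packing argument familiar from compressed sensing. Let $s=\max(1,\lfloor k/16\rfloor)$. There are at least $(n/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$ (Foucart and Rauhut, 2013, Lemma 10.12). The hypothesis forces $n$ to be large, so this number is at least $e^{c'k\log(en/k)}$ for an absolute constant $c'>0$.

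Let $U$ have rows $y^m-b$. Each set $T$ in the family has $\mathbb E\|U1_T\|^2\le Ms$. By Markov's inequality, with probability at least $0.9$ half of the sets satisfy $\|U1_T\|^2\le20Ms$. The ball of radius $\sqrt{20Ms}$ in $\mathbb R^M$ can be covered by $C^M$ sets of diameter $\sqrt{\eta Ms}$. So for small $c$, two members of the family give a vector $a=1_T-1_{T'}$ with $\|Ua\|^2\le\eta Ms$. Its support has size between $s$ and $2s\le k$.

Take the score $-(a^\top(y-b))^2$, which belongs to our model up to a constant. It involves at most $k$ variables, so $\mathcal S_k$ is tight. We have $\bar H\le\|Ua\|^2/M\le\eta s$. Each label has variance at least $2\eta$, so $\bar F-\bar H\ge2\eta s-\eta s=\eta s$. ∎
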